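# Sparse directions and the cost of componentwise swarm searches on the shifted hyperbolic augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

This article derives lower bounds for elitist swarm methods applied to the shifted hyperbolic augmented Lagrangian. The methods multiply each component of an arbitrary step by an independent random factor, may form convex combinations, and discard points outside the bounds. The Lévy move of the artificial fish two-swarm algorithm is of this kind.

Consider constraints $Ax\le0$ with generic multipliers, an objective with slope $\varepsilon c$ along the active face, and a population that starts in the valley of the penalty. For a penalty parameter $\tau\ge\varepsilon$ and a smoothing parameter $\mu\le1$, the number of trials needed to gain $\varepsilon$ has the exact order
$$\min\{(\tau/\varepsilon)^q,\ (\tau/(\varepsilon\mu))^{\min\{1,q/2\}}\},$$
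whatever the shifts. Here $q+1\ge2$ is the least number of nonzero components of a vector $v$ with $Av=0$ and $c^Tv\ne0$. For searches centred at the best point, two families of convex problems give lower bounds with the same exponent for the complete augmented Lagrangian algorithm, from any initial population. Nelder–Mead steps and extrapolating line moves are outside the class.

**Keywords:** augmented Lagrangian; shifted hyperbolic penalty; artificial fish swarm; lower bound; sparse null vector

## 1. Introduction

This article examines how fast a swarm can solve the penalized subproblems associated with
$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$
where $\Omega\subset\mathbb R^n$ is a compact box. Following Birgin, Floudas, and Martínez (2010), the shifted-HAL algorithm of Rocha, Costa, and Fernandes (2016) asks for an approximate global minimizer of each subproblem. It uses a shifted version of the penalty of Xavier (2001). The subproblems are passed to a solver called enhanced AF-2S, which combines a master swarm making Lévy moves, a training swarm making artificial fish moves, and occasional Nelder–Mead searches. The cost of reaching the required accuracy is not analysed there.

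The classical lower bounds for such heuristics are logarithmic in the accuracy. They are due to Teytaud and Gelly (2006) for comparison-based methods and to Jägersküpper (2008) for isotropic sampling. Doerr and Lengler (2015) study the price of elitism in discrete spaces, and Glasmachers (2020) discusses premature convergence on a sharp ridge for one step size rule. Experiments show that componentwise and heavy-tailed mutations are sensitive to rotations (Salomon 1996; Hansen et al. 2006). In deterministic optimization, null vectors of minimal support (Rockafellar 1969) provide blocks that suffice for coordinate descent under linear constraints (Tseng and Yun 2009).

In the present study, the exact order of the cost of following the active constraints is found for an arbitrary constraint matrix with $q\ge1$, under generic multipliers. The search need not be isotropic or symmetric. It may know the problem and choose its direction and the scale of every component accordingly. The exponent is then set by the sparsest useful null vector, and it may be far below the number of active constraints. No change of the Lévy index, of the mixing probability or of the shifts improves it.

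Section 2 describes the searches, and Section 3 bounds their speed along the active constraints. Section 4 applies this bound to one subproblem and to the whole algorithm. Section 5 contains the conclusions.

## 2. Shifted-HAL algorithm and componentwise searches

### 2.1 Augmented Lagrangian algorithm

For $\tau,\mu>0$ and shifts $\delta_i\in[0,\delta_{\max}]$, the augmented Lagrangian is
$$\phi(x)=f(x)+\sum_i P_i(g_i(x)),\qquad P_i(y)=\tau\Big(y+\frac{\delta_i}{\tau}+\sqrt{\big(y+\tfrac{\delta_i}{\tau}\big)^2+\mu^2}\Big).$$
Each $P_i$ is convex and strictly increasing. With $y_+=\max\{y,0\}$,
$$2\tau y_+\le P_i(y)\le2\tau y_++2\delta_{\max}+\tau\mu. \tag{2}$$

Outer iteration $k$ uses the current parameters to form $\phi^k$, and finds $x^{(k)}\in\Omega$ with
$$\phi^k(x^{(k)})\le\min_\Omega\phi^k+\varepsilon^{(k)},\qquad \varepsilon^{(k)}\le\varepsilon^{(1)}. \tag{3}$$
It then updates the shifts and computes $V_i=\max\{g_i(x^{(k)}),-\delta_i^{(k+1)}/\tau^{(k)}\}$.

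- If $\|V\|_2\le\eta^{(k)}$, then $\tau$ is kept, while $\mu$ and $\eta$ are multiplied by $\gamma_\mu<1$ and $\gamma_\eta<1$.
- Otherwise $\tau$ is multiplied by $\gamma_\tau>1$, $\mu$ is multiplied by $5\gamma_\mu\le1/\gamma_\tau$, and $\eta$ is reset.

Thus $\tau\mu$ never increases, and $|V_i|\le|g_i(x^{(k)})|$. The stopping test can hold only at a feasible iterate.

### 2.2 Componentwise searches

**Definition 2.1** Fix $\kappa\ge1$. A random point $y$ is *componentwise about* $b$ if it has the law of
$$b+U\circ Z=b+(U_1Z_1,\dots,U_nZ_n),$$
where $Z$ is any random vector, and the $U_i$ have density $\kappa u^{\kappa-1}$ on $(0,1)$ and are independent of each other and of $Z$.

This is a componentwise form of the generalized unimodality of Olshen and Savage (1970). Mixtures of such laws are again componentwise.

The master swarm builds a trial $y$ from a member $x$ and the best member $x^{\rm best}$ by
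$$y_i=\big(x_i\text{ or }x_i^{\rm best},\text{ chosen at random}\big)+\tfrac12|x_i-x_i^{\rm best}|\,L_i, \tag{4}$$
with independent symmetric $\alpha$-stable variables $L_i$.

**PROPOSITION 2.2** *For each $\alpha\in(0,2]$ there is a $\kappa$ such that the trial (4) is componentwise about $x$ and also about $x^{\rm best}$.*

*Proof* Let $\varrho$ be a density on $\mathbb R$ such that $|t|^{1-\kappa}\varrho(t)$ is nonincreasing in $|t|$ on each half-line. This function is a mixture of indicators of intervals with one end at $0$. Hence $\varrho$ is a mixture of the densities of $U_1z$, $z\ne0$.

Condition on the random choices of centre in (4), so that the components are independent. If $x_i=x_i^{\rm best}$, take $Z_i=0$. Otherwise, up to scaling and reflection, the displacement from either point has density $\pi(t)$ or $\pi(t-2)$, where $\pi$ is the stable density. This density is smooth, positive, even and unimodal (Zolotarev 1986). So $\pi(t)$ satisfies the criterion above.

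For $\pi(t-2)$, the criterion reads $t\pi'(t-2)/\pi(t-2)\le\kappa-1$. The left side is nonpositive outside $[0,2]$ and bounded on $[0,2]$. ∎

By the same criterion, steps with independent uniform factors are componentwise for every $\kappa\ge1$.

A trial $y$ about $b$ is *successful* if $y\in\Omega$ and $\phi(y)\le\phi(b)$. Its *gain* is then $\phi(b)-\phi(y)$, and is zero otherwise. Two types of search with at most $m$ members are considered. In both, trials outside $\Omega$ are discarded, and laws are understood conditionally on all earlier draws.

- **Swarm search.** In each iteration, every member $b$ receives at most one trial. The trial is either componentwise about $b$ or an arbitrary point of the convex hull of the population. It replaces $b$ exactly when it is successful.
- **Best-centred search.** A best member is called the incumbent. In each iteration, at most $m$ trials are drawn, all componentwise about the incumbent. The best trial becomes the incumbent if it is strictly better. The other members are chosen freely among the old members and the trials. When $\phi$ changes, the population is inherited and a best member is selected again, with ties in favour of the incumbent.

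The master swarm on its own is of both types. Unless stated otherwise, a search may use full knowledge of $f$ and $g$.

## 3. Speed along the active constraints

Let $A\in\mathbb R^{p\times n}$ have rows $a_i^T$, let $c\in\mathbb R^n$, and let $\nu\in(-1,1)^p$. The symbol $\|\cdot\|$ denotes the maximum norm, and $\Omega$ has diameter at most $R$. For $\beta\in\mathbb R^p$, define
$$\Psi(x)=\tau\sum_{i=1}^p\big[\nu_i\,a_i^Tx+H(a_i^Tx+\beta_i)\big],\qquad H(t)=\sqrt{t^2+\mu^2}. \tag{5}$$
With $\beta=\delta/\tau$ and up to a constant, this is the augmented Lagrangian for minimizing $-\lambda^TAx$ subject to $Ax\le0$, where $\lambda_i=\tau(1-\nu_i)$. It is a coercive function of $Ax$, so it attains its minimum on $\mathbb R^n$.

**Assumption A 3.1** The vector $c$ is not in the row space of $A$, and
$$q=\min\{|\operatorname{supp}v|:\ Av=0,\ c^Tv\ne0\}-1$$
is at least $1$. A minimizing vector $v$ with $c^Tv=1$ is fixed.

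**Assumption A 3.2** If $w\in[-1,1]^p$ and $d\in\mathbb R^n$ satisfy $(A^T(\nu+w))_jd_j=0$ for all $j$ and $(1-w_i^2)a_i^Td=0$ for all $i$, then $Ad=0$.

First, it is shown that the second assumption is generic.

**LEMMA 3.3** *Assumption A 3.2 holds for all $\nu$ outside a finite union of hyperplanes.*

*Proof* Suppose that $(w,d)$ violates it. Let $W$ be the subspace of all $e$ such that $e_j=0$ whenever $d_j=0$, and $a_i^Te=0$ whenever $a_i^Td=0$. Only finitely many subspaces arise in this way. In each of them, fix a vector $e_W$ with $Ae_W\ne0$.

The first condition gives $(\nu+w)^TAe_W=0$. The second gives $w_i=\pm1$ whenever $a_i^Te_W\ne0$. Hence $\nu$ lies on a hyperplane determined by $W$ and a sign vector. ∎

Both assumptions are in force from now on. In this section, $C$ denotes positive constants that depend only on $A,c,\nu,\kappa$ and $R$.

The next lemma is the main geometric step. On any box, the points that nearly minimize $\Psi$ differ by vectors close to the null space of $A$, even when the box is far from the valley of $\Psi$.

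**LEMMA 3.4** *Let $x^\circ$ minimize $\Psi$ on a compact box $B$. If $x\in B$ and $\Psi(x)-\Psi(x^\circ)\le e$, then*
$$\|A(x-x^\circ)\|\le C\big(e/\tau+\sqrt{\mu e/\tau}\big).$$

*Proof* For $w\in[-1,1]^p$, put $s=A^T(\nu+w)$ and define the seminorm
$$Q_w(d)=\max\Big\{\max_j|s_jd_j|,\ \max_i(1-w_i^2)^{3/2}|a_i^Td|\Big\}.$$
By Assumption A 3.2, its kernel lies in that of $A$. So $Q_w(d)$ is at least a positive multiple of $\|Ad\|$. Moreover, $Q_{w'}\ge Q_w/2$ for all $w'$ near $w$. By compactness, $\|Ad\|\le CQ_w(d)$ for all $w$ and $d$.

Now take $d=x-x^\circ$, $t_i=a_i^Tx^\circ+\beta_i$ and $w_i=H'(t_i)$. Then $\nabla\Psi(x^\circ)=\tau s$. Since $B$ is a box, optimality gives $s_jd_j\ge0$ for each $j$ separately.

Let $\omega(t)=\min\{t,t^2/\mu\}$. For $|t-t_i|\le\mu$ one has $H(t)\le2H(t_i)$, and so
$$H''(t)=\frac{\mu^2}{H(t)^3}\ge\frac{(1-w_i^2)^{3/2}}{8\mu}.$$
Integrating twice, and using convexity when $|h|>\mu$, gives
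$$H(t_i+h)-H(t_i)-w_ih\ge\tfrac1{16}(1-w_i^2)^{3/2}\omega(|h|).$$
Since $t\ge\omega(t)$, and $k\omega(t)\ge\omega(kt)$ for $0\le k\le1$, it follows that
$$\frac e\tau\ge\sum_j|s_jd_j|+\frac1{16}\sum_i(1-w_i^2)^{3/2}\omega(|a_i^Td|)\ge\frac1{16}\,\omega(Q_w(d)).$$
Inverting $\omega$ completes the proof. ∎

In the next two lemmas, $z$ is fixed, $y=b+U\circ z$, and $B$ is the box with opposite corners $b$ and $b+z$.

**LEMMA 3.5** *If some $x\in B$ satisfies $\|A(x-b)\|\le h$ and $|c^T(x-b)|\ge D>0$, then*
$$\Pr(\|A(y-b)\|\le h)\le(Ch/D)^q.$$

*Proof* Suppose that the columns of $A$ indexed by a set $J$ have rank less than $q$. The null vectors supported in $J$ then have a basis whose members have at most $q$ nonzero components. By the definition of $q$, $c$ vanishes on all of them. Hence $|c^Te|\le C_1\|Ae\|$ for every $e$ supported in $J$. One constant $C_1$ serves for all such $J$.

Put $d=x-b$, $C_2=2(C_1\|A\|+\|c\|_1)$ and $J=\{j:|d_j|\ge D/C_2\}$. Two cases are distinguished.

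(a) The columns in $J$ have rank less than $q$. Applying the preceding inequality to the restriction of $d$ to $J$ gives $D\le C_1h+D/2$. The claim is then trivial for $C\ge2C_1$.

(b) The set $J$ contains the indices of $q$ independent columns. For these indices $|z_j|\ge D/C_2$, so $U_jz_j$ has density at most $\kappa C_2/D$. Condition on all the other components. The event $\|A(y-b)\|\le h$ confines these $q$ components to a set of volume at most $Ch^q$, and the claim follows. ∎

The next lemma adapts a scaling argument used for pure adaptive search by Patel, Smith, and Zabinsky (1989).

**LEMMA 3.6** *Let $B\subset\Omega$, and let $\phi$ be convex and continuous. Put $\Delta=\phi(b)-\min_B\phi$, and let $P$ be the probability of success. Then the expected gain is at least $\Delta P/(n\kappa+1)$.*

*Proof* Let $u^*$ minimize $\phi(b+u\circ z)$ on $[0,1]^n$, and let $0<t<1$. The map $u\mapsto(1-t)u^*+tu$ sends the successful set into the set where the gain is at least $(1-t)\Delta$. It multiplies volume by $t^n$, and the density of $U$ by at least $t^{n(\kappa-1)}$. Thus the gain is at least $(1-t)\Delta$ with probability at least $t^{n\kappa}P$. Integration over $t$ gives the result. ∎

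Now, let $\phi$ be convex and continuous on $\Omega$, and suppose that for some $\ell>0$
$$\Psi(x)-\Psi(x')\le(\phi(x)-\phi(x'))_++\ell\,|c^T(x-x')|\qquad(x,x'\in\Omega). \tag{6}$$
If $\theta$ is convex and $\ell$-Lipschitz on $c^T\Omega$, both $\Psi+\theta(c^Tx)$ and $\Psi+\max\{\Psi,\theta(c^Tx)\}$ qualify. Define
$$T^*(\ell,\tau,\mu)=\min\Big\{\Big(\frac\tau\ell\Big)^q,\ \Big(\frac{\tau}{\ell\mu}\Big)^{\min\{1,q/2\}}\Big\}.$$

**THEOREM 3.7** *Let $\phi$ be as above. Consider a swarm search whose initial members satisfy $\phi\le\min_\Omega\phi+G$, or a best-centred search whose initial incumbent does. Let $L_T$ be the sum of $|c^T(y-b)|$ over the successful componentwise trials among the first $T$ trials. For every $\zeta>0$,*
$$\mathbb E L_T\le\zeta\,\frac{mG}{\ell}+C_\zeta\,\frac{T}{T^*(\ell,\tau,\mu)},$$
*where $C_\zeta$ depends only on $\zeta,A,c,\nu,\kappa$ and $R$.*

*Proof* In a swarm search, the gains of each member add up to at most $G$. In a best-centred search, the gains of one iteration add up to at most $m$ times the decrease in the value of the incumbent. The total gain is therefore at most $mG$. So it suffices to prove, for one componentwise trial, that
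$$\mathbb E\big[|c^T(y-b)|\,\mathbf 1_{\rm success}\big]\le\frac\zeta\ell\,\mathbb E[\text{gain}]+\frac{C_\zeta}{T^*}. \tag{7}$$

Condition on $Z=z$. If $y\in\Omega$ has probability zero, there is nothing to prove. Otherwise, conditioning on $y\in\Omega$ only shortens some components of $z$, because $U_i$ conditioned on $U_i\le t$ has the law of $tU_i$. Hence it may be assumed that $B\subset\Omega$.

Let $\Delta$ and $P$ be as in Lemma 3.6, and let $x^\circ$ minimize $\Psi$ on $B$. Put
$$X=\{x^\circ\}\cup\{x\in B:\phi(x)\le\phi(b)\},\qquad D=\max_{x\in X}|c^T(x-b)|.$$
The left side of (7) is at most $DP$. Two cases are distinguished.

(a) $\ell D\le\zeta\Delta/(n\kappa+1)$. Then Lemma 3.6 bounds $DP$ by the first term on the right of (7).

(b) $\Delta<(n\kappa+1)\ell D/\zeta$. By (6), $\Psi(b)-\Psi(x^\circ)\le\Delta+\ell D$, and $\Psi(x)-\Psi(b)\le\ell D$ for every successful $x$. Hence $\Psi-\Psi(x^\circ)\le C_\zeta\ell D$ on $X$. Since $b\in X$, Lemma 3.4 yields
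$$\|A(x-b)\|\le h:=C_\zeta\big(\ell D/\tau+\sqrt{\mu\ell D/\tau}\big)\qquad(x\in X).$$
Apply Lemma 3.5 with a point of $X$ that attains $D$. Writing $u=\ell\mu/\tau$, one gets
$$DP\le C_\zeta D(\ell/\tau)^q+C_\zeta D\min\{1,(u/D)^{q/2}\}.$$
The quantity $D\min\{1,(u/D)^{q/2}\}$ is at most $u$ if $q\ge2$, and at most $\sqrt{uD}$ if $q=1$. As $D\le\|c\|_1R$, (7) follows. ∎

## 4. Lower bounds for the subproblem and the algorithm

### 4.1 Exact order for a linear subproblem

Consider the linear program
$$\min_{x\in\Omega}\ -\lambda^TAx-\varepsilon c^Tx\quad\text{subject to}\quad Ax\le0,\qquad\lambda_i=\tau(1-\nu_i). \tag{8}$$
For any shifts, $\phi=\Psi-\varepsilon c^Tx$ up to a constant. Let $x_0$ minimize $\Psi$ on $\mathbb R^n$, and let $\Omega$ contain all points within distance $1$ of the segment $[x_0,x_0+3v]$. Define the starting set
$$X_0=\{x\in\Omega:\ \phi(x)\le\phi(x_0)+\varepsilon,\ c^T(x-x_0)\le\tfrac12\}.$$

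A point of $\Omega$ is called *improved* if $\phi(x)\le\phi(x_0)-\varepsilon$. Since $\phi(x_0+3v)=\phi(x_0)-3\varepsilon$, every $\varepsilon$-global minimizer of $\phi$ is improved.

**THEOREM 4.1** *Let Assumptions A 3.1 and A 3.2 hold, let $0<\varepsilon\le\tau$ and $0<\mu\le1$, and put $T^*=T^*(\varepsilon,\tau,\mu)$. There are $c_0,C_0>0$, depending only on $A,c,\nu,\kappa,m$ and $R$, such that the following hold for all shifts.*

*(a) A swarm search whose members start in $X_0$ finds an improved point within $c_0T^*$ trials with probability at most $1/4$. The same holds for a best-centred search whose incumbent starts in $X_0$.*

*(b) Some search with one member, started at $x_0$, finds an improved point in at most $C_0T^*$ trials on average.*

*Proof* (a) Since $\Psi\ge\Psi(x_0)$, an improved point has $c^T(x-x_0)\ge1$. For the same reason, Theorem 3.7 applies with $\ell=\varepsilon$ and $G=\varepsilon(1+\|c\|_1R)$.

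A convex combination cannot exceed the largest value of $c^Tx$ in the population. So finding an improved point within $T$ trials forces $L_T\ge1/2$. Choose $\zeta$, and then $c_0$, so that $\mathbb EL_T\le1/8$ for $T\le c_0T^*$. Markov's inequality gives (a).

(b) Two searches are described. The first redraws the $q+1$ components in $\operatorname{supp}v$ uniformly within their bounds and keeps the others.

Since $\nabla\Psi(x_0)=0$, $|H'|\le1$ and $H''\le1/\mu$,
$$\Psi(x_0+sv+e)-\Psi(x_0)\le C\tau\min\{\|e\|,\|e\|^2/\mu\}.$$
Let $h$ be a sufficiently small constant multiple of $\max\{\varepsilon/\tau,\sqrt{\varepsilon\mu/\tau}\}$. Then $x_0+sv+e$ is improved whenever $2\le s\le3$ and $\|e\|\le h$. Within the sampled slice, these points have volume at least a constant times $h^q$. The mean number of trials is thus at most $Ch^{-q}$.

The second search draws $y=x+t\,U\circ(x_0+3v-x)$ from the current point $x$, for a fixed $t\in(0,1]$. While $x$ is not improved, convexity gives $\nabla\phi(x)^T(x_0+3v-x)\le-2\varepsilon$. As $\mathbb EU_i\ge1/2$, the expected gain is at least $t\varepsilon-C\tau t^2/\mu$.

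For $t$ a small constant multiple of $\varepsilon\mu/\tau$, this is at least $t\varepsilon/2$. The total gain is at most $G$, so the mean number of trials is at most $C\tau/(\varepsilon\mu)$. The smaller of the two bounds is at most $C_0T^*$. ∎

The description of AF-2S does not fix the step laws of the training swarm. The next statement lists the implementations that are covered.

**COROLLARY 4.2** *Suppose that enhanced AF-2S discards trials outside $\Omega$ and that its random behaviour is componentwise. Suppose also that each chasing, swarming or searching move is componentwise or stays on the segment to its target. Add a sufficiently large constant to the objective in (8). Then, from a population in $X_0$, the algorithm finds an improved point within $c_0T^*$ trials with probability at most $1/2$.*

*Proof* Until Nelder–Mead is first called, the algorithm is a swarm search. When $\phi_{\rm best}\ge10^{-5}$, an iteration makes that call with probability $1-\phi_{\rm best}/\bar\phi$, where $\bar\phi$ is an average over members. This probability is at most $G/\min_\Omega\phi$.

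Choose the constant so that $\min_\Omega\phi\ge\max\{10^{-5},4Gc_0T^*\}$. A call within $c_0T^*$ trials then has probability at most $1/4$, and Theorem 4.1(a) applies. ∎

Table 1 gives $q$ for some matrices. The values hold for every $c$ outside the row space. The first and third rows show that rotating the variables can raise the exponent from $1$ to the rank.

**Table 1.** Rank and exponent for some constraint matrices

| Constraints | Rank | $q$ |
|---|---|---|
| One balance constraint and $k\le n-2$ limits on distinct variables, as in lossless dispatch | $k+1$ | $1$ |
| Transportation between $s\ge2$ sources and $s$ sinks | $2s-1$ | $3$ |
| $p<n$ constraints with every $p$ columns independent | $p$ | $p$ |
| $x_1\le x_2\le\dots\le x_n$ | $n-1$ | $n-1$ |

### 4.2 Lower bound for the outer cycle

Theorem 4.1 prescribes the starting set, and its first term governs only when $\mu$ is small. It is now shown that the shifted-HAL algorithm can bring about both conditions itself.

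Let $\Omega$ contain the segment $[0,v]$. Consider the badly scaled convex quadratic program
$$\min_{x\in\Omega}\ -M\lambda^TAx+K(c^Tx-1)^2\quad\text{subject to}\quad\vartheta MAx\le0,\quad\vartheta Kc^Tx\le0. \tag{9}$$

**THEOREM 4.3** *Let Assumption A 3.1 hold. Fix $\Omega$, $\kappa$, $m$ and the parameters of the shifted-HAL algorithm. There are $\lambda>0$, $K>0$ and $c_0>0$ such that, for every large $M$, some $\vartheta\ge M^{-O(1)}$ has the following property.*

*Let the subproblems of (9) be solved by any best-centred search that inherits its population and returns its incumbent only when (3) holds. Then, from any initial population, a feasible iterate is produced within $c_0M^q$ trials with probability at most $1/2$.*

*Proof* The idea is that the increases of $\tau$ move the minimizer through more positions than the population can occupy in advance.

*Choice of the data.* For $j=0,\dots,m+1$, put
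$$\sigma_j=\tfrac12\gamma_\tau^{\,j-m-1},\qquad s_j=1-\sigma_j,\qquad r=(\sigma_1-\sigma_0)/6.$$
The numbers $s_j$ are at least $6r$ apart, and $r<1/12$. By Lemma 3.3, there is $\lambda\in(0,2\sigma_0)^p$ such that each vector $(1-\lambda_i/\sigma_j)_i$ satisfies Assumption A 3.2. Set
$$\lambda_*=\min_i\min\{\lambda_i,2\sigma_0-\lambda_i\},\qquad E=\varepsilon^{(1)}+(p+1)(2\delta_{\max}+\tau^{(1)}\mu^{(1)}),\qquad K=2E/r^2.$$

Take $\vartheta=\sigma_0/(\tau^{(1)}\gamma_\tau^J)$ for an integer $J\ge1$. *Stage $j$* consists of the outer iterations with $\tau\vartheta=\sigma_j$.

On $\Omega$ one has $\|V\|_2=O(\vartheta M)$. So the test on $V$ is passed in the first $k$ iterations once $\vartheta M$ is below a constant multiple of $\gamma_\eta^k$. From then on, $\tau\mu\le\gamma_\mu^k\tau^{(1)}\mu^{(1)}$. Hence some $J=O(\log M)$ ensures that, in all the stages,
$$\tau\mu\le\sigma_0M^{1-2q}. \tag{10}$$

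*Location of the iterates.* Write $\sigma=\tau\vartheta$ and
$$\Phi_\sigma(x)=f(x)+2\sigma K(c^Tx)_++2\sigma M\sum_i(a_i^Tx)_+.$$
By (2), $0\le\phi^k-\Phi_\sigma\le E-\varepsilon^{(1)}$. If $\sigma\le1/2$, then (3) gives
$$f(x^{(k)})\le\Phi_\sigma((1-\sigma)v)+E\le\tfrac34K+E<K.$$
Every feasible point has $f\ge K$. Thus no iterate is feasible until stage $m+1$ is over.

Let $\Gamma_j=\Phi_{\sigma_j}-\Phi_{\sigma_j}(s_jv)$. Then
$$\Gamma_j(x)\ge K(c^Tx-s_j)^2+\lambda_*M\|Ax\|_1,$$
$$\Gamma_j(x)\le K(c^Tx-s_j)^2+M\|Ax\|_1\quad\text{if }c^Tx\ge0.$$
Every incumbent of iteration $k$ is at least as good for $\phi^k$ as $x^{(k-1)}$. The following facts result.

1. Each iterate $x^{(k)}$ of stage $j$ has $\Gamma_j\le E$, and so $|c^Tx^{(k)}-s_j|\le r$.
2. After the first iteration of stage $j$, each incumbent of that stage has $\Gamma_j\le2E$, and so $|c^Tx-s_j|\le r$.
3. In the first iteration of stage $j\ge1$, each incumbent has both $\Gamma_j$ and $\phi^k-\min_\Omega\phi^k$ at most $G:=K+E/\lambda_*+E$.

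In particular, all incumbents of stages $1,\dots,m+1$ lie in the tube
$$\mathcal T=\{x:\|Ax\|_1\le G/(\lambda_*M)\}.$$

*Two unlikely events.* Let $T\le c_0M^q$. Let $\mathcal E_1$ be the event that, within the first $T$ trials, the value of $c^Tx$ at the incumbent has total variation at least $r$ during the first iteration of one of the stages $1,\dots,m+1$.

In stage $j$, $\phi^k=\Psi+\theta(c^Tx)$ up to a constant. Here $\theta$ is convex, with a Lipschitz constant on $c^T\Omega$ independent of $M$. The function $\Psi$ has the form (5), with penalty parameter $\sigma_jM$ and smoothing parameter $\tau\mu/(\sigma_jM)$. By (10), the latter is at most $M^{-2q}$, so $T^*$ is at least a constant times $M^q$.

Apply Theorem 3.7 at the start of each stage, using fact 3. With $\zeta$ and then $c_0$ small enough, Markov's inequality gives $\Pr(\mathcal E_1)\le1/4$.

Let $\mathcal E_2$ be the event that one of the first $T$ trials is drawn about an incumbent $b\in\mathcal T$ and lands at $y\in\mathcal T$ with $|c^T(y-b)|\ge r$. By Lemma 3.5, each trial does so with probability $O(M^{-q})$. Hence $\Pr(\mathcal E_2)\le1/4$ for small $c_0$.

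*Conclusion.* Suppose that all the stages are completed within $T$ trials and that neither event occurs. By facts 1 and 2, every incumbent of stage $j\ge1$ has $|c^Tx-s_j|<2r$. Every trial of stage $j$ that lies in $\mathcal T$ then has $|c^Ty-s_j|<3r$.

The $m+1$ intervals $(s_j-3r,s_j+3r)$, $j\ge1$, are disjoint. So one of them, with index $j^*$, contains $c^Tx$ for no member $x$ present at the end of stage $0$.

The first incumbent of stage $j^*$ lies in $\mathcal T$, and its value of $c^Tx$ lies in this interval. It is therefore neither one of those members nor a trial of stages $1,\dots,j^*-1$. This is impossible. ∎

### 4.3 Lower bound without the accuracy requirement

In practice, the inner cycle may be cut off before (3) holds. The last result allows any inner budget and any parameter updates with $\tau,\mu>0$. In exchange, it uses a nonsmooth constraint and requires the method to be *black-box*, that is, to learn about $g$ only through its values at the initial members and the trials. The solution is hidden under a maximum, in the manner of Nemirovski and Yudin (1983).

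**THEOREM 4.4** *Let Assumption A 3.1 hold, and let $\Omega$ contain $[0,v]$. There is $c_0>0$, depending only on $A,c,\Omega,\kappa$ and $m$, with the following property.*

*Let $0<\varepsilon\le1$, and let the shifted-HAL algorithm use any black-box best-centred search that inherits its population. Then there is a feasible problem (1), with $f=0$ and one convex constraint whose Lipschitz constant is bounded independently of $\varepsilon$, on which a feasible point is found within $c_0\varepsilon^{-q}$ trials with probability at most $1/2$.*

*Proof* Fix $\nu$ satisfying Assumption A 3.2. In (5), take penalty parameter $1$, smoothing parameter $\varepsilon^q$, and $\beta$ with $H'(\beta_i)=-\nu_i$. Subtract a constant so that $\min\Psi=\Psi(0)=0$.

Put $r=1/(16m)$, $\ell=\varepsilon/r$ and $R'=1+\max_\Omega|c^Tx|$. For $a\in[0,1]$, define
$$F_a(x)=\Psi(x)+\max\{\Psi(x),\ \ell|c^Tx-a|\},\qquad g=F_a-\varepsilon.$$
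The point $av$ is strictly feasible, and every feasible point has $|c^Tx-a|\le r$. Each $\phi^k$ is a strictly increasing function of $F_a$. Thus the whole run is a single best-centred search on $F_a$.

Let $\mathcal T=\{x\in\Omega:\Psi(x)<\ell R'\}$. On $\mathcal T$ one has $F_a<2\ell R'$. Elsewhere in $\Omega$, $F_a=2\Psi\ge2\ell R'$, independently of $a$.

Draw $a$ uniformly from $[0,1]$. Call the initial population, or the trials of one iteration, a batch. The first batch that meets $\mathcal T$ does not depend on $a$, and no feasible point is found before it. The probability that one of its points has $|c^Tx-a|<2r$ is at most $4mr=1/4$.

Otherwise, the incumbent selected from this batch must change $c^Tx$ by at least $r$. From that moment Theorem 3.7 applies to $F_a$, with $G=2\ell R'$ and with $T^*(\ell,1,\varepsilon^q)$ at least a constant times $\varepsilon^{-q}$. For $\zeta$ and then $c_0$ small enough, such a change within $c_0\varepsilon^{-q}$ trials has probability at most $1/4$.

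The probability of finding a feasible point is thus at most $1/2$ on average over $a$, and hence for some $a$. ∎

## 5. Conclusions

For generic multipliers, the cost of an elitist componentwise search along the active linear constraints of a shifted hyperbolic augmented Lagrangian has been determined up to constants. Its exponent is fixed by the sparsest null vector that changes the objective. The shifts have no effect on this order, and convex combinations do not lower it. For best-centred searches, the same exponent appears in lower bounds for the complete algorithm, and it can be as large as $n-1$ on convex problems.

The constants depend on the matrix and on the population size, and nothing is claimed for the exceptional multipliers of Lemma 3.3. The bounds do not apply to non-elitist selection, to rotated sampling distributions, to projection onto the bounds, or to extrapolation with a common step length, such as Nelder–Mead reflection. A solver that beats them must use some ingredient outside the class of Section 2.2. Whether frequent Nelder–Mead steps suffice remains open.

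## References

Birgin, E. G., C. A. Floudas, and J. M. Martínez. 2010. "Global minimization using an augmented Lagrangian method with variable lower-level constraints." *Mathematical Programming* 125: 139–162.

Doerr, C., and J. Lengler. 2015. "Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms?" arXiv:1508.06802.

Glasmachers, T. 2020. "Global convergence of the (1+1) evolution strategy to a critical point." *Evolutionary Computation* 28: 27–53.

Hansen, N., F. Gemperle, A. Auger, and P. Koumoutsakos. 2006. "When do heavy-tail distributions help?" In *Parallel Problem Solving from Nature IX*. Springer.

Jägersküpper, J. 2008. "Lower bounds for randomized direct search with isotropic sampling." *Operations Research Letters* 36: 327–332.

Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

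Olshen, R. A., and L. J. Savage. 1970. "A generalized unimodality." *Journal of Applied Probability* 7: 21–34.

Patel, N. R., R. L. Smith, and Z. B. Zabinsky. 1989. "Pure adaptive search in Monte Carlo optimization." *Mathematical Programming* 43: 317–328.

Rocha, A. M. A. C., M. F. P. Costa, and E. M. G. P. Fernandes. 2016. "A shifted hyperbolic augmented Lagrangian-based artificial fish two-swarm algorithm with guaranteed convergence for constrained global optimization." *Engineering Optimization* 48: 2114–2140.

Rockafellar, R. T. 1969. "The elementary vectors of a subspace of $R^N$." In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Salomon, R. 1996. "Re-evaluating genetic algorithm performance under coordinate rotation of benchmark functions." *BioSystems* 39: 263–278.

Teytaud, O., and S. Gelly. 2006. "General lower bounds for evolutionary algorithms." In *Parallel Problem Solving from Nature IX*. Springer.

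Tseng, P., and S. Yun. 2009. "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization." *Journal of Optimization Theory and Applications* 140: 513–535.

Xavier, A. E. 2001. "Hyperbolic penalty: A new method for nonlinear programming with inequalities." *International Transactions in Operational Research* 8: 659–671.

Zolotarev, V. M. 1986. *One-Dimensional Stable Distributions*. American Mathematical Society.
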